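# A Faster Randomized Strongly Polynomial Algorithm for Minimum Cost Flows with Convex Piecewise Quadratic Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sokkalingam, Ahuja and Orlin solve the minimum cost flow problem on $n$ nodes and $m$ arcs in $O(m(m+n\log n)\min\{\log(nU),m\log n\})$ time, where $U$ bounds the integral supplies and capacities. Their weakly polynomial bound extends to integer flows with convex costs, but their strongly polynomial bound requires linear costs. We lower both bounds and extend the second to convex piecewise quadratic costs. Fix $\varepsilon>0$, and count arithmetic operations on reals at unit cost. For real supplies, finite real capacities and at most $K$ sorted pieces per arc, we find an exact optimal flow in $O((m^{2+\varepsilon}+mn^{1.53})\log^3(2K))$ expected time. For quadratic costs, the best earlier strongly polynomial bound known to us is Végh's deterministic $O(m^4\log m)$. Our main subroutine is deterministic. It finds an optimal integer flow for arbitrary real-valued convex arc costs using $O(m^{1+\varepsilon}\log U)$ operations and cost evaluations.

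## 1. INTRODUCTION

The running time of capacity scaling does not depend on the magnitudes of the costs, and the method applies to convex costs as readily as to linear ones (Minoux [1986], Hochbaum and Shanthikumar [1990]). Sokkalingam, Ahuja and Orlin [1996] gave a primal version that cancels cycles, and made it strongly polynomial for linear costs. For general convex costs, the dependence on $U$ cannot be removed in the comparison and algebraic tree models (Hochbaum [1994]). Végh [2016] removed it for quadratic costs.

The almost-linear algorithms of Chen et al. [2022] and van den Brand et al. [2023, 2024], and the near-linear algorithm of Wice [2026], are much faster on small integer data. Their running times, however, grow with the number of bits in the costs or, for convex costs, with the accuracy required. Hair et al. [2026] recently removed this dependence for shortest paths. Figure 1 lists bounds that are independent of the costs.

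| Arc costs | Reference | Integer flows, capacities at most $U$ | Strongly polynomial bound |
|---|---|---|---|
| Linear | Orlin [1993] | | $O(m\log n\,(m+n\log n))$ |
| Linear | Sokkalingam et al. [1996] | $O(m(m+n\log n)\log(nU))$ | $O(m^2\log n\,(m+n\log n))$ |
| Convex | Sokkalingam et al. [1996] | $O(m(m+n\log n)\log(nU))$ | |
| Convex quadratic | Végh [2016] | | $O(m^4\log m)$ |
| Convex | This paper | $O(m^{1+\varepsilon}\log U)$ | |
| Convex, $K$ quadratic pieces | This paper | | $O((m^{2+\varepsilon}+mn^{1.53})\log^3(2K))$ expected |

**Figure 1. Running times that do not depend on the magnitudes of the costs.**

This paper makes two contributions.

1. It gives a strongly polynomial algorithm for convex piecewise quadratic costs and finite capacities (Theorem 2). For quadratic costs the exponent of $m$ falls from 4 to at most 2.53, and to $2+\varepsilon$ when $m\ge n^{1.53}$. Randomization affects only the running time. For linear costs the bound improves on that of Sokkalingam et al., but not on Orlin's.
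2. It replaces the factor $m(m+n\log n)$ in the scaling bound by $m^{1+\varepsilon}$, for linear and convex real costs alike (Theorem 1). Each iteration of the strongly polynomial algorithm relies on this result.

Several ingredients come from earlier work. Moving potentials across minimum ratio cuts is the method of van den Brand et al. [2024], and our smoothing is related to the entropic barrier of Bubeck and Eldan [2015]. Recursion on periodically rebuilt smaller networks follows Mądry [2010] and Chen et al. [2022]. Skipping scales by means of a trial solution is Végh's idea. Our main additions are a data structure that keeps real reduced costs nearly as small as possible (Section 3), an analysis that does not count cost scales (Section 4), and a fast estimate of the error of a trial solution (Section 5).

## 2. PRELIMINARIES

This section fixes the notation and states the known results that we use.

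### Problem Statement

Let $G=(N,A)$ be a directed network with supplies $b(i)$, capacities $u_e$ and convex arc costs $C_e$. Write $\operatorname{div}x(i)$ for the outflow minus the inflow at node $i$. The problem is

$$\text{minimize } C(x)=\sum_{e\in A}C_e(x_e)\quad\text{subject to}\quad \operatorname{div}x=b,\quad 0\le x\le u. \tag{1}$$

We set $C_e=+\infty$ outside the bounds. In the *integer problem*, $b$, $u$ and $x$ are integral, $U\ge2$ bounds the capacities, and an oracle evaluates $C_e$ at integers. In the *piecewise quadratic problem*, the data and flows are real, and $C_e$ is a continuous function given by a sorted array of at most $K$ polynomial pieces of degree at most two.

### Assumptions

**Assumption 1.** *The network is connected when directions are ignored, and has no loops.*

**Assumption 2.** *The problem is feasible and the capacities are finite.*

Parallel arcs are allowed, and $n\le m+1$. Time counts arithmetic operations, comparisons and oracle calls. The constants hidden by $O$, $\Omega$ and $o$ may depend on $\varepsilon$, and we take $m$ to be sufficiently large. A number is *moderate* if it has magnitude $m^{O(1)}$ and is a multiple of a common unit $2^{-O(\log m)}$. Binary search rounds a real of magnitude $m^{O(1)}$ to a moderate number in $O(\log m)$ time.

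### Reduced Costs

For node potentials $\pi$ and an arc $e=(i,j)$, let $\nabla\pi_e=\pi(i)-\pi(j)$. The reduced costs of a vector $c$ are $c^\pi=c-\nabla\pi$. In a network $H$ with costs $c_e$ and positive weights $r_e$, let

$$\|v\|=\sum_e r_e|v_e|,\qquad \operatorname{opt}(H)=\min_\pi\|c^\pi\|.$$

By linear programming duality, $-\operatorname{opt}(H)$ is the least cost of a circulation $y$ with $|y_e|\le r_e$, and the optimal potentials of that problem attain $\operatorname{opt}(H)$. An arc *crosses* a node set $X$ if exactly one of its ends is in $X$. We write $r[X]$ for the total weight of these arcs.

### Optimality and Proximity

The next three statements also hold with infinite bounds, provided that an optimum exists. They apply to the integer problem after linear interpolation of the costs, which preserves the optimal value.

**Property 1.** *A feasible flow $x$ is optimal if and only if some $\pi$ satisfies $\nabla\pi_e\in\partial C_e(x_e)$ for all $e$, where $\partial$ denotes the subdifferential. The set of these optimal potentials is the same for every optimal $x$.*

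**Property 2.** *If each $w_e$ lies between $0$ and $x'_e-x_e$, then $C(x+w)+C(x'-w)\le C(x)+C(x')$.*

**Lemma 1.** *Suppose that $\|\operatorname{div}x-b\|_\infty\le\Delta$, that $\|\xi-x\|_\infty\le\Delta$, and that $\nabla\pi_e\in\partial C_e(\xi_e)$ for all $e$. Then some optimal flow $x^*$ satisfies $\|x^*-x\|_\infty\le3m\Delta$.*

**Proof.** Let $x'$ be optimal, and decompose $x'-\xi$ conformally into paths and a circulation $w$. The paths carry $\|\operatorname{div}\xi-b\|_1/2\le(n/2+m)\Delta$ units in total. Since $\xi$ is optimal for its own supplies, $C(\xi+w)\ge C(\xi)$. By Property 2, $x^*=x'-w$ is optimal. Its distance from $x$ is at most $(n/2+m+1)\Delta$. ♦

### Known Algorithms

The following algorithms are deterministic. The last three ignore arc directions.

**Tool 1** (van den Brand et al. [2023, 2024]). A linear minimum cost flow problem with integer data of magnitude $m^{O(1)}$ can be solved, with an integral flow and optimal potentials, in $m^{1+o(1)}$ time. A feasible flow for the integer problem can be found in $m^{1+o(1)}\log U$ time.

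**Tool 2** (van den Brand et al. [2024, Sections 4.1, 4.2 and 4.4], extending Goranci et al. [2021]). Let a network with $O(s)$ nodes, at most $s$ arcs and positive integer weights $s^{O(1)}$ undergo arc deletions. In total time $s^{1+o(1)}$ one can maintain node partitions $\mathcal P_0,\dots,\mathcal P_h$, with $h=O(\log s)$, that change only by the splitting of parts. The parts of $\mathcal P_0$ are singletons, $\mathcal P_j$ refines $\mathcal P_{j+1}$, and no arc crosses a part of $\mathcal P_h$. At all times, every potential $\beta$ can be written as

$$\beta=\sum_X\lambda_X\mathbf 1_X\quad\text{with}\quad\sum_X|\lambda_X|\,r[X]\le s^{o(1)}\|\nabla\beta\|, \tag{2}$$

where $X$ runs over the parts of all the partitions.

This is their decremental expander hierarchy, and (2) is its tree cut sparsifier property summed over the level sets of $\beta$. We call $j$ the *tier* of a part of $\mathcal P_j$, and the part of $\mathcal P_{j+1}$ containing it its *parent*. Relabeling the smaller pieces of each split maintains node labels and the values $r[X]$ within the same time.

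**Tool 3** (van den Brand et al. [2024, Section 5]). This structure stores a connected network with at most $m$ arcs and positive weights, a node vector $g$ with sum zero, and a potential, all moderate. One may reinsert an arc with a new weight, change $g$ at two nodes, or read a potential. The structure implicitly holds a set $S$, and returns $g(S)$ and a number $R\ge r[S]$ such that

$$-g(S)/R\ \ge\ \alpha^{-1}\max_X |g(X)|/r[X],\qquad \alpha=m^{o(1)}.$$

One may raise the potential on $S$ by at most $1/R$. Given a tolerance $\kappa$, the structure then reports a set of arcs. This set includes every arc $e$ whose potential difference has changed by at least $\kappa/r_e$ since it was last inserted or reported. For $\kappa=m^{-o(1)}$, a sequence of $T$ operations takes $(m+T)m^{o(1)}$ time, with a restart after every $m$ operations. We may take $\alpha$ and $R$ to be powers of two.

**Tool 4** (Kyng et al. [2024, Theorem 1.2 and Remark 4.2]). Consider a network with $s$ arcs and lengths between 1 and $s^{O(1)}$. After $s^{1+o(1)}$ preprocessing time, a length can be changed in $s^{o(1)}$ time, and an $s^{o(1)}$-approximate shortest path between two given nodes can be listed in $s^{o(1)}$ time per arc.

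## 3. MAINTAINING SMALL REDUCED COSTS

The algorithm of Section 4 needs reduced costs of norm close to $\operatorname{opt}(H)$ in a changing network $H$. With real costs, one deletion can lower $\operatorname{opt}(H)$ by an arbitrary factor. We first find potentials that remain adequate after many deletions, and then use them recursively.

### Potentials That Tolerate Deletions

The first lemma uses the exponential lengths of Aspnes et al. [1997].

**Lemma 2.** *Consider a network with at most $s$ arcs and a list of $s^{1+o(1)}$ node pairs. Suppose that every cut separates at most $s^{o(1)}$ times as many pairs as it has arcs. Then in $s^{1+o(1)}$ time we can join the pairs by simple undirected paths so that each arc lies on $s^{o(1)}$ paths.*

**Proof.** By the flow-cut theorem of Linial et al. [1995], the pairs have a fractional routing of congestion $\chi=s^{o(1)}$. Hence, for any arc lengths, the distances of the pairs sum to at most $\chi$ times the total length.

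Let $\gamma$ be the approximation factor of Tool 4, and let $\Gamma=4\gamma\chi$. An arc used $j$ times has length $2^{j/\Gamma}$, which we pass to Tool 4 rounded down to a power of two. Route the pairs in turn. A path raises the total length $Z$ by at most $2\gamma/\Gamma$ times the current distance of its pair. Distances only grow, so at all times $Z\le s+2\gamma\chi Z/\Gamma$, that is, $Z\le2s$. No arc is therefore used more than $\Gamma\log_2(2s)$ times. There are $O(s\log s)$ length changes, and the listed paths have $s^{1+o(1)}$ arcs in all. ♦

**Lemma 3.** *Let $H$ have at most $s$ arcs with real costs, and let $B\ge1$. Let $\sigma$ be the least number such that some $\pi^*$ has $|c_e^{\pi^*}|\le\sigma$ on all but $B$ arcs. In $s^{1+o(1)}$ time we can find $\pi$ with $|c_e^\pi|\le s^{O(1)}\sigma$ on all but $Bs^{o(1)}$ arcs.*

**Proof.** Call the arcs with $|c_e^{\pi^*}|>\sigma$ *exceptional*, and call two numbers *close* if they differ by at most $s^{O(1)}\sigma$. Apply Tool 2 with unit weights. The *ports* of a part on tier 0 are the arc ends at its node. The ports of a part $Y$ on a higher tier are the arc ends in $Y$ whose arc crosses the child of $Y$ containing that end. Thus, if an arc crosses $X$, its end in $X$ is a port of both $X$ and its parent.

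*Cubes.* For each part $Y$ above tier 0 that has ports, map the vertices of a hypercube onto its ports, one or two vertices to a port. Each cube edge defines a pair of nodes. If this pair is separated by a part $X$, then $X$ is a descendant of $Y$, and the port in $X$ belongs to an arc crossing $X$. So $X$ separates $O(h\log s)\,r[X]$ pairs in total. Applying (2) to the indicator vector of a cut verifies the hypothesis of Lemma 2.

Route the pairs, and give each cube edge the signed cost of its path. Only $Bs^{o(1)}$ cube edges use an exceptional arc. Hence at most $B'=Bs^{o(1)}$ squares (two-dimensional faces) contain such an edge, where $B'$ is a bound that we can compute. Every other square has cost at most $4s\sigma$ in absolute value. Mark the $B'$ squares of largest absolute cost. The unmarked squares then satisfy the same bound.

*Labels.* Define a potential $\phi_Y$ on each cube recursively. Split the cube into two opposite facets and label the one with fewer marked squares. Extend the labels so that the edges between the facets have reduced cost zero.

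We claim that the number of edges whose reduced cost exceeds, in absolute value, $4s\sigma$ times the dimension is at most the number of marked squares. An edge of the second facet can fail only if its twin fails in the first facet or the square between them is marked. If the facets contain $B_0\le B_1$ marked squares and $B_2$ lie between them, induction gives at most $2B_0+B_2\le B_0+B_1+B_2$ failures. (This is the usual argument for the coboundary expansion of the cube.)

Consequently $\phi_Y-\pi^*$ has close values at the two ends of all but $Bs^{o(1)}$ cube edges. Delete the edges where it does not. A set containing at most half the vertices of a cube has at least as many boundary edges as vertices. So, over all cubes, only $Bs^{o(1)}$ vertices lie outside a component containing more than half of their cube. On such a component, $\phi_Y-\pi^*$ is close to a constant $\gamma_Y$. Represent each port by one of its vertices, and call the port *bad* if that vertex is not in such a component. For the tier-0 part $\{i\}$, put $\phi_{\{i\}}=0$ and $\gamma_{\{i\}}=-\pi^*(i)$; it has no bad ports.

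*Assembly.* Let $X$ be a part with parent $Y$. Let $\lambda_X$ be a median of $\phi_Y-\phi_X$ over the ends in $X$ of the arcs crossing $X$. For parts that no arc crosses, let $\lambda_X=0$. If fewer than half of these ends are bad in $X$ or in $Y$, then $\lambda_X$ is close to $\gamma_Y-\gamma_X$. The remaining parts are crossed by at most four times as many arcs as there are bad ports.

Put $\pi=\sum_X\lambda_X\mathbf 1_X$, and take an arc $(i,j)$ that crosses none of the remaining parts. Summing from both ends up to their lowest common part shows that $\pi(i)-\pi(j)$ is close to $\gamma_{\{j\}}-\gamma_{\{i\}}=\pi^*(i)-\pi^*(j)$. Unless the arc is exceptional, its reduced cost is close to zero. ♦

### The Tracker

Let $H$ have at most $m$ arcs, with real costs and moderate weights. A *tracker* with tolerance $\kappa=m^{-o(1)}$ implicitly maintains reduced costs $v=c^\beta$. It also maintains an explicit number $\nu\ge\|v\|$ and, for each arc, a readable counter that is zero on insertion. Its operations are arc insertion, arc deletion and *advance*$(\delta)$. An advance requires $\delta\ge0$ and $\delta\nu\le1$, and adds $\delta v_e$ to the counter of every arc $e$. After each operation the tracker reports some arcs, so that every counter is within $\kappa/r_e$ of its value at the last report or insertion.

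By scaling the weights up and the costs down, we may assume integer weights. Let $k=m^{\varepsilon'}$, where $\varepsilon'$ is a small constant multiple of $\varepsilon$. The tracker has a constant number of *levels*. Level $i$ is a tracker for a network with at most $s_i=m/k^i$ arcs, and level 0 holds the given network. The last level is the first with $s_i\le k^3$. It recomputes an optimal $\beta$ by the algorithm of Orlin [1993] and updates its counters explicitly, in $k^{O(1)}$ time per operation.

Consider any other level, with network $H$ and $s=s_i$. Put $B=s/(k\Lambda)$, where $\Lambda=m^{o(1)}$ is fixed in Lemma 4. An *epoch* consists of $B$ operations and is divided into $k$ equal *rounds*. We ignore the rounding of these lengths to integers.

**Firm and loose arcs.** At the start of an epoch, apply Lemma 3. Declare the $Bs^{o(1)}$ arcs of largest absolute reduced cost *loose*. The other arcs are *firm* and form a network $F$, on which we run Tool 2. Arcs inserted during the epoch are loose.

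At the start of each round, compute $\pi$ such that

$$\|c^\pi\|_F\le\operatorname{opt}(F)+\sigma, \tag{3}$$

where the subscript restricts the norm to $F$, and $\sigma$ is the number in Lemma 3 for this epoch. To do so, round the firm reduced costs from Lemma 3 to a sufficiently small inverse polynomial fraction of their largest magnitude, and apply Tool 1. This suffices because that magnitude is at most $s^{O(1)}\sigma$.

**Blocks.** A *terminal* is an end of an arc that is or has been loose in the epoch. A new node is a singleton on every tier. On each tier we keep a partition into *blocks*, which initially equals $\mathcal P_j$ but follows its splits lazily. A block $S$ is broken into the current parts that it contains when either

1. it has terminals in two different parts, or
2. its terminals lie in one part $X$ and $r[S]>2r[X]$.

Here cut weights refer to $F$. Every part $X$ containing a terminal thus lies in a block $S(X)$ with the same terminals. Let $R_X$ be $r[S(X)]$ rounded up to a power of two, with zero left unchanged. Then $r[S(X)]\le R_X\le4r[X]$.

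**The next level.** The nodes of the network $H'$ are the parts that contain terminals, and those on tier 0 are identified with the terminals. The network contains the loose arcs, with their weights and with costs $c^\pi$. For each node $X$ with $R_X>0$, it also contains a *link* from $X$ to its parent, with cost zero and weight $R_X$. A link is replaced when its weight, block or parent changes. The next level holds $H'$ and is rebuilt at the start of each round.

Suppose that the next level provides $\beta'$, $v'$ and $\nu'$. Let $\lambda_X=\beta'(X)-\beta'(\text{parent of }X)$, where the second term is zero on the top tier. Define $\beta=\pi+\sum_X\lambda_X\mathbf 1_{S(X)}$. At a terminal the sum telescopes to $\beta'$, so $v=c^\beta$ agrees with $v'$ on the loose arcs. On a firm arc,

$$v_e=c^\pi_e+\sum_{X:\ e\text{ crosses }S(X)}\pm v'_X, \tag{4}$$

where $v'_X$ is the reduced cost of the link of $X$, and the sum has at most $2h$ terms. Hence $\nu=\|c^\pi\|_F+\nu'$ satisfies $\nu\ge\|v\|$.

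**Lemma 4.** *For a suitable $\Lambda=m^{o(1)}$, the network $H'$ has at most $s/k$ arcs. Apart from the rebuildings, it undergoes at most $s/k$ operations in an epoch.*

**Proof.** There are at most $\tau=Bm^{o(1)}$ terminals and loose arcs. On one tier, the grouping of the terminals into parts changes through at most $\tau$ arrivals and through splits that create at most $\tau$ groups. These events change the blocks of $O(\tau)$ links. Between them $R_X$ can only fall, and it falls whenever rule 2 breaks $S(X)$. This accounts for $O(\tau\log m)$ replacements.

When a group splits, let its largest piece keep the node of $H'$. The number of links that must be redirected is at most the number of terminals in the other pieces. The sum of $|Z|\log_2|Z|$ over the groups $Z$ falls by at least this number, and an arrival raises it by $O(\log m)$. So there are $O(\tau\log m)$ redirections. The total over all tiers is $Bm^{o(1)}$, which is at most $B\Lambda=s/k$ for suitable $\Lambda$. ♦

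**Lemma 5.** *Throughout all but $O(\log m)$ rounds of an epoch, $\|c^\pi\|_F\le4\operatorname{opt}(H)$ and $\operatorname{opt}(H')\le m^{o(1)}\operatorname{opt}(H)$.*

**Proof.** At most $B$ arcs are deleted in an epoch, so $\operatorname{opt}(H)\ge\sigma$ throughout it. The quantity $\operatorname{opt}(F)+\sigma$ never increases and lies between $\sigma$ and $m^{O(1)}\sigma$. It therefore falls by more than half in only $O(\log m)$ rounds. In every other round, (3) gives $\|c^\pi\|_F\le2(\operatorname{opt}(F)+\sigma)\le4\operatorname{opt}(H)$ at all times.

In such a round, let $\pi+\beta^*$ attain $\operatorname{opt}(H)$. Then $\|\nabla\beta^*\|_F\le5\operatorname{opt}(H)$. Expand $\beta^*$ by (2), and give each node $X$ of $H'$ the sum of the coefficients of $X$ and its ancestors as its potential. The loose arcs contribute at most $\operatorname{opt}(H)$ to the norm. Since $R_X\le4r[X]$, the links contribute at most $m^{o(1)}\operatorname{opt}(H)$. ♦

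**Lemma 6.** *A tracker performs $T$ operations in $O((m+T)m^\varepsilon)$ time and reads a counter in $m^{o(1)}$ time. There is a $Q=m^{o(1)}$ such that all but $(m+T)m^{-\Omega(1)}$ advances are made while $\nu\le Q\operatorname{opt}(H)$.*

**Proof.** *Counters.* Store all counters explicitly at the start of a round. Give each block a counter that accumulates the increments of the links representing it. By (4), the counter of a firm arc can be recovered from the sum of the $\delta$'s and at most $2h$ block counters. The number of levels is constant, so a reading takes $m^{o(1)}$ time.

When a block is broken, the piece of largest volume inherits its counter. Here each node has volume one plus its degree at the start of the epoch. The arcs at the nodes of the other pieces are read and attached to their new blocks. A node is in such a piece $O(\log s)$ times per tier in an epoch.

*Reports.* To *inspect* an arc is to read its counter, and to report the arc if the counter has moved by at least $\kappa/(2r_e)$ since the last report. An advance has $\|\delta v\|\le1$, so there are at most $2/\kappa$ reports per advance on average. The last level inspects all arcs after every operation.

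Any other level gives the next one tolerance $\kappa'=\kappa/(16h)$. It inspects every arc at the start of a round, every arc that is reattached, and every loose arc that the next level reports. It also keeps a copy of each block counter, updated when the link is reported and just before the link is replaced. For an arc $e$ crossing the block, the error of this copy is at most $\kappa'/R_X\le\kappa'/r_e$.

A firm arc is also inspected when one of its copies, or the accumulated first term of (4), has moved by $\kappa'/r_e$ since its last inspection. Priority queues detect these events. Until one occurs, its counter moves by at most $(1+6h)\kappa'/r_e\le\kappa/(2r_e)$, so the tolerance is met. Since $r[S(X)]\le R_X$ and $\delta(\|c^\pi\|_F+\nu')\le1$, these events cause $O(1/\kappa')$ inspections per advance on average.

*Totals.* Let level $i$ have $E_i$ epochs of length at most $B_i$. By Lemma 4, for consecutive levels other than the last,

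$$E_{i+1}\le(k+s_{i+1}/B_{i+1})E_i\le2k\Lambda E_i .$$

Since $B_{i+1}=B_i/k$, we obtain $E_iB_i\le(m+T)m^{o(1)}$. An epoch costs $ks_im^{o(1)}=k^2B_im^{o(1)}$ time on its own level. The total time, including the last level, is thus $(m+T)k^{O(1)}$.

The rounds excluded by Lemma 5 contain at most $\sum_iE_i\cdot O(\log m)\cdot B_i/k\le(m+T)m^{o(1)}/k$ advances. For any other advance, Lemma 5 applies on every level but the last, where $\nu$ is optimal. This gives $\nu\le m^{o(1)}\operatorname{opt}(H)$. ♦

## 4. SCALING ALGORITHM FOR CONVEX COSTS

In this section we solve the integer problem. Each scaling phase is a *bounded problem*: minimize $C(x)$ over integer circulations with $l_e\le x_e\le u_e$, where the bounds are integers and $-m\le l_e\le0\le u_e\le m$. We solve this problem first. Interpolate the costs linearly and, for the analysis, fix an optimal integer circulation $x^*$.

### Smoothing

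Each arc is either *live* or *frozen* at an integer $a_e$. Arcs with $l_e=u_e$ are frozen at zero from the start. The procedure has a multiplier $t\ge0$ and implicit potentials $p$. For a live arc, let

$$f_e(x)=\nabla p_e\,x-tC_e(x),$$

and let $X_e$ be a random variable on $[l_e,u_e]$ with density proportional to $\exp f_e$. Its *width* $w_e$ is the reciprocal of its maximum density.

A log-concave density $\varphi$ with mode $\mu$ and width $w$ satisfies

$$w^{-1}\min\{\Pr(X\le x),\Pr(X\ge x)\}\ \le\ \varphi(x)\ \le\ w^{-1}\exp(1-|x-\mu|/w). \tag{5}$$

For the left inequality with $x\ge\mu$, integrate $\varphi(x+y)\le\varphi(\mu+y)\varphi(x)/\varphi(\mu)$ over $y\ge0$. The case $x\le\mu$ is symmetric. For the right inequality, let $\lambda=\ln(\varphi(\mu)/\varphi(x))$. By concavity, the mass between $\mu$ and $x$ is at least $|x-\mu|/((1+\lambda)w)$, and this mass is at most one. We also use the fact that each side of the mean has probability at least $\exp(-1)$ (Lovász and Vempala [2007]).

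Let $c_0$ be the absolute constant of Lemma 7 below. Take $c_0$ and $Q$ to be powers of two, and put

$$\theta=2^{-9},\qquad \rho=\frac{\theta}{4\alpha Q},\qquad \kappa=\frac{\rho}{2c_0},\qquad \eta=\frac{\kappa}{4}.$$

**Refreshing an arc.** Compute moderate numbers $r_e\in[w_e/2,w_e]$ and $a_e$ with $|a_e-\mathbb EX_e|\le\kappa r_e$. If $r_e<m^{-3}$, round $a_e$ to the nearest integer and freeze the arc. Otherwise choose the slope $c_e$ of a segment of $C_e$ containing $a_e$, and define

$$D_e(x)=C_e(x)-C_e(a_e)-c_e(x-a_e)\ge0,\qquad d_e=\max D_e(a_e\pm r_e/10).$$

The *deadline* of the arc is $t+1/(2d_e)$, which is infinite if $d_e=0$. The density is at most $1/r_e$, and $\exp(-1)-1/10-\kappa>1/4$. Hence

$$\Pr(X_e\ge a_e+r_e/10)\ge1/4,\qquad \Pr(X_e\le a_e-r_e/10)\ge1/4. \tag{6}$$

In particular, both points $a_e\pm r_e/10$ lie within the bounds.

Lemma 7 will show that $w_e\ge m^{-4}$ always. A refresh then takes $m^{o(1)}$ time, as follows. Find the mode by binary search. On each side of it, use binary search on a grid of spacing $m^{-O(1)}$ to locate where $f_e-\max f_e$ passes successive multiples of a small constant times $\kappa$, down to $-O(\log m)$. This gives a step function that matches the density to within a small constant times $\kappa$ in relative error, apart from an arbitrarily small inverse polynomial mass. Since $\mathbb E|X_e-\mu|=O(w_e)$ by (5), this determines $r_e$ and $a_e$. Taylor series supply the exponentials to the accuracy needed.

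### The Procedure

For a live arc, let $\tau_e$ be the increase in $t$ since its last refresh. Let $\zeta_e$ be the increase in $\nabla p_e$ over the same period, minus $\tau_ec_e$.

A tracker holds the live arcs, with weights $r_e$ and costs $c_e$; call this network $H$. Tool 3 holds all the arcs and the vector $g=\operatorname{div}a$, with weight $r_e$ on live arcs and a moderate positive weight at most $m^{-4}$ on frozen arcs. Both structures have tolerance $\kappa/8$. A refreshed arc is reinserted with its new data, except that a frozen arc leaves the tracker. Figure 2 gives the procedure.

```
procedure bounded-circulation;
begin
    t := 0; p := 0; refresh every live arc;
    loop
        obtain S and R from Tool 3, and ν from the tracker;
        if −g(S) ≥ ρR then raise p on S by η/R                  {cut step}
        else if ν > 0 or some live arc has a finite deadline then
        begin                                                   {cost step}
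            δ := min{η/ν, (earliest deadline) − t};
            t := t + δ; p := p + δβ; advance(δ);
        end
        else exit the loop;
        refresh each live arc that has reached its deadline, and
            each reported live arc with r_e|ζ_e| ≥ κ/4;
    end loop;
    return an integer circulation x that agrees with a on the frozen
        arcs and has D_e(x_e) = 0 on the live arcs;
end;
```

**Figure 2. The procedure for the bounded problem.**

The vector $p$ is not stored. A cost step changes $\zeta_e$ by $-\delta v_e$, so $\zeta_e$ is the change recorded by Tool 3 minus the counter of the tracker. This also determines $\nabla p_e$ at a refresh.

Each step changes $\zeta$ by a vector of norm at most $\eta$. After a report has been handled, $r_e|\zeta_e|<\kappa/4$. Before the next report, each structure contributes at most $\kappa/4$ more, and the step that causes the report contributes at most $\eta$. Therefore $r_e|\zeta_e|\le\kappa$ and $\tau_ed_e\le1/2$ at all times. Moreover, the number of refreshes caused by reports is at most the number of steps.

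We measure progress by $\Phi=\sum_e\Phi_e$, summed over the initially live arcs, where

$$\Phi_e=\ln\int\exp\big(f_e(x)-f_e(x^*_e)\big)\,dx=\ln w_e+\big(\max f_e-f_e(x_e^*)\big). \tag{7}$$

When an arc is frozen, its term keeps its last value. Initially $\Phi\le m\ln(2m)$.

**Lemma 7.** *There is an absolute constant $c_0\ge1$ such that, from one refresh of a live arc to the next, $w_e\ge r_e/c_0$ and the increase in $\Phi_e$ is at most*

$$\zeta_e(a_e-x_e^*)+\tau_eD_e(x_e^*)+c_0\kappa r_e|\zeta_e|-\tau_ed_e/8 .$$

**Proof.** Drop the subscript, and let $X$ have the distribution at the refresh. Since then, $f$ has changed by $\zeta(x-a)-\tau D(x)$ plus a constant. The increase in $\Phi_e$ is therefore exactly

$$\zeta(a-x^*)+\tau D(x^*)+\ln Z,\qquad Z=\mathbb E\exp\big(\zeta(X-a)-\tau D(X)\big).$$

We have $|\mathbb E(X-a)|\le\kappa r$ and $r|\zeta|\le\kappa\le1/100$. By (5), $|a-\mu|=O(r)$ and $\mathbb E[(X-a)^2\exp(2|\zeta||X-a|)]=O(r^2)$. Taylor expansion gives $\mathbb E\exp(2\zeta(X-a))\le1+O(\kappa r|\zeta|)$.

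By (6), $D(X)\ge d$ with probability at least $1/4$. Since $2\tau d\le1$, it follows that $\mathbb E\exp(-2\tau D(X))\le1-\tau d/4$. The Cauchy–Schwarz inequality yields $\ln Z\le O(\kappa r|\zeta|)-\tau d/8$.

For the width, (5) and (6) give $\Pr(|X-a|\le r/10)=\Omega(1)$. On this event the exponent in $Z$ is at least $-1$, so $Z=\Omega(1)$. The new density is at most $\varphi(x)\exp(\zeta(x-a))/Z$, which is $O(1/r)$ by (5). ♦

Suppose that a step changes $\zeta$ by $\zeta'$ and $t$ by $\delta$, with $\delta=0$ for a cut step. Define its *charge* to be

$$\sum_{e\text{ live}}\big[\zeta'_e(a_e-x_e^*)+\delta D_e(x_e^*)-\delta d_e/16\big].$$

**Lemma 8.** *Suppose that $a_e=x_e^*$ on all frozen arcs.*

*(a) A cut step has charge at most $-\rho\eta$.*

*(b) If no cut step is available, there is a vector $y$ supported on the live arcs such that $|y_e|\le2\alpha\rho r_e$ and $a+y$ is a circulation.*

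*(c) A cost step has charge at most $\theta$. If $\delta\nu=\eta$ and $\nu\le Q\operatorname{opt}(H)$, its charge is at most $-\rho\eta$.*

**Proof.** The vector $a-x^*$ vanishes on the frozen arcs and has divergence $g$. The charge of a cut step is therefore $(\eta/R)g(S)$, which proves (a).

For (b), let $r[X]$ count live arcs only. Tool 3 gives $|g(X)|\le\alpha\rho(r[X]+m^{-3})$ for every $X$. If no live arc crosses $X$, then $g(X)=0$. Otherwise $r[X]\ge m^{-3}$. In both cases $|g(X)|\le2\alpha\rho\,r[X]$, and the max-flow min-cut theorem supplies $y$.

For (c), let $y'$ be a circulation on the live arcs with $|y'_e|\le r_e$ and $\sum v_ey'_e=-\operatorname{opt}(H)$. Put $z=y+\theta y'$. Then $|z_e|\le r_e/160$, so $a+z$ is a feasible circulation and, by convexity, $D_e(a_e+z_e)\le d_e/16$. The vector $c-v=\nabla\beta$ is orthogonal to the circulation $a+z-x^*$, and $C(x^*)\le C(a+z)$. Summing over the live arcs, we obtain

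$$\sum\big[D_e(x_e^*)-v_e(a_e-x_e^*)\big]=\sum\big[C_e(x^*_e)-C_e(a_e)-(c_e-v_e)z_e\big]\le\sum\big[D_e(a_e+z_e)+v_ez_e\big].$$

The charge is thus at most $\delta\sum v_ez_e\le\delta(2\alpha\rho\nu-\theta\operatorname{opt}(H))$. Both claims follow from $\delta\nu\le\eta$ and $\theta/Q=4\alpha\rho$. ♦

**Lemma 9.** *The procedure solves the bounded problem in $O(m^{1+\varepsilon})$ time.*

**Proof.** We show by induction that every arc is frozen at $x_e^*$. Suppose that this held during the first $J$ steps. Let $J'$ be the number of refreshes due at deadlines so far, and let $J''$ be the number of cost steps made with $\nu>Q\operatorname{opt}(H)$.

Sum Lemma 7 over all arcs and periods. The increase in $\Phi$ is at most the total charge, plus $c_0\kappa\eta=\rho\eta/2$ for each step, minus $\tau_ed_e/16$ for each period. The last quantity equals $1/32$ for a period that ends at its deadline. By Lemma 8, all but $J'+J''$ steps have charge at most $-\rho\eta$, and the others have charge at most $\theta$. Hence

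$$\Phi\le m\ln(2m)-J\rho\eta/2-J'/64+J''.$$

The tracker has performed $O(m+J+J')$ operations, so $J''\le(m+J+J')m^{-\Omega(1)}$ by Lemma 6. Since $\rho\eta=m^{-o(1)}$, we obtain

$$\Phi\le2m\ln(2m)-J\rho\eta/4-J'/128. \tag{8}$$

By (7) and Lemma 7, every $\Phi_e\ge\ln w_e\ge-4\ln m$. Thus (8) gives $\max f_e-f_e(x_e^*)=O(m\log m)$ for each live arc. By (5), $x_e^*$ is within $O(w_em\log m)$ of the mean of $X_e$. An arc about to be frozen has $w_e<2m^{-3}$, so it is frozen at $x_e^*$. This completes the induction.

The same bounds give $J+J'\le m^{1+o(1)}$, so there are $m^{1+o(1)}$ steps and refreshes. Tool 3, and Lemma 6 applied with $\varepsilon/2$, give the running time.

On leaving the loop we have $c=\nabla\beta$ and $d_e=0$ on all live arcs. Consider the feasible circulations that agree with $a$ on the frozen arcs; they include $x^*$. On them, $C(x)$ equals a constant plus $\sum D_e(x_e)$. The circulation $a+y$ of Lemma 8(b) makes this sum zero, so the optimal ones are exactly those with every $D_e(x_e)=0$. The zeros of $D_e$ form an interval with integer ends, which binary search locates. Tool 1 then finds the required circulation. ♦

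### Scaling Phases

Return now to the integer problem (1). Call a feasible integer flow $x$ *$\Delta$-optimal* if no flow $x+\Delta y$, with $y$ an integer circulation, is cheaper. Obtain a feasible flow from Tool 1 and set $\Delta=2^{\lceil\log_2U\rceil}$. This flow is $2\Delta$-optimal.

Given a $2\Delta$-optimal $x$, let $y$ be an integer circulation minimizing $C(x+\Delta y)$, with $\|y\|_1$ least. Decompose $y$ conformally into at most $m$ cycles with positive integer multiplicities. If a cycle $W$ had multiplicity at least two, Property 2 and the inequality $C(x+2\Delta W)\ge C(x)$ would make $y-2W$ another minimizer. Hence $|y_e|\le m$, and one bounded problem produces a $\Delta$-optimal flow. We repeat this, halving $\Delta$, through the phase $\Delta=1$. The flow is feasible after every phase, as in the algorithm of Sokkalingam et al. This proves the following result.

**Theorem 1.** *For every fixed $\varepsilon>0$, the integer problem with arbitrary real-valued convex arc costs and capacities at most $U$ can be solved deterministically with $O(m^{1+\varepsilon}\log U)$ operations and cost evaluations.*

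## 5. A STRONGLY POLYNOMIAL IMPLEMENTATION

We now turn to the piecewise quadratic problem. Each iteration computes a trial flow, estimates its distance from optimality, and applies Theorem 1 at that scale. The result allows us to discard half the breakpoints of one arc.

### Trimming and Trial Flows

Delete the arcs of capacity zero, and treat the resulting components separately. Count the bounds of an arc among its *breakpoints*. An arc is *unresolved* while it has breakpoints, and its *base* is then a median breakpoint.

Suppose that some optimal flow $x^*$ has $x_e^*$ strictly above the base of $e$. To *trim* the arc, discard the base and all smaller breakpoints, and extend the piece just above the base to $-\infty$. Trimming from above is symmetric. The cost remains convex and is unchanged near $x_e^*$. By Property 1, $x^*$ remains optimal and the set of optimal potentials is unchanged.

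An arc with no breakpoints is *resolved*. Its marginal cost is $q_ex+c_e$ on the whole real line, with $q_e\ge0$, and we call it *linear* if $q_e=0$. We delete a resolved linear arc if it closes a cycle of such arcs. This also preserves the optimal potentials. Indeed, the cycle has cost zero, so the arc's flow can be sent around it, and the arc's condition in Property 1 follows from those of the other arcs. The resolved linear arcs therefore form a forest.

Choose a root in each component of the network of resolved arcs, counting isolated nodes as components. The *trial flow* $x^0$ and its potentials $\pi^0$ are defined by the following equations:

- $x^0_e$ equals the base on each unresolved arc;
- $\nabla\pi^0_e=q_ex_e^0+c_e$ on each resolved arc;
- $\pi^0(i)=0$ at each root, and $\operatorname{div}x^0(i)=b(i)$ at every other node.

**Lemma 10.** *These equations have a unique solution. Every optimal flow $x^*$ of the current problem satisfies $\|x^*-x^0\|_\infty\le2\sum_{e\text{ unresolved}}|x_e^*-x_e^0|$.*

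**Proof.** Let $z$ be a vector on the resolved arcs with $q_ez_e=\nabla\pi_e$ for some $\pi$. A cycle in a conformal decomposition of $z$ would have $\sum q_e|z_e|=0$. It would consist of linear arcs, which is impossible. So $z$ decomposes into paths, each with at least one end that is not a root. Consequently

$$\|z\|_\infty\le\sum_{i\text{ not a root}}|\operatorname{div}z(i)|.$$

This shows that the homogeneous system has only the zero solution. The system is square, so it has a unique solution. By Property 1, the same inequality applies to the restriction of $x^*-x^0$ to the resolved arcs. Away from the roots, the divergence of this restriction is canceled by the unresolved arcs, each of which has two ends. ♦

The next lemma uses the lazy matrix updates of Sankowski [2004].

**Lemma 11.** *After $O(n^2+m)$ preprocessing time, the trial flow can be recomputed after a trimming in $O(m+n^{1.53})$ amortized time.*

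**Proof.** Eliminate the flows on resolved arcs with $q_e>0$. Use $3n$ unknowns: the potentials, an imbalance at each node, and $n$ places for flows on linear arcs. Each node has a balance equation that includes its imbalance. It has a second equation, which sets its potential to zero if it is a root and its imbalance to zero otherwise. Each place has the equation $\nabla\pi_e=c_e$ if it is in use, and is set to zero otherwise. The matrix is nonsingular by Lemma 10, and its initial inverse is immediate. A trimming changes $O(1)$ entries of the matrix and of the right-hand side.

Store the inverse of an earlier matrix $Y$ and its product with the current right-hand side. For $s=\lceil n^{0.53}\rceil$ trimmings, the current matrix has the form $Y+PZP^{\mathsf T}$, where $P$ consists of $O(s)$ unit columns. Its inverse is

$$Y^{-1}-Y^{-1}P\,(I+ZP^{\mathsf T}Y^{-1}P)^{-1}ZP^{\mathsf T}Y^{-1}.$$

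With fast inversion of the small matrix, this formula solves the system in $O(ns+s^{2.81})=O(n^{1.53})$ time. After $s$ trimmings we evaluate it in full. An $n\times s$ matrix and an $s\times n$ matrix can be multiplied in $O(n^{2.06})$ time (Le Gall and Urrutia [2018]), which is $O(n^{1.53})$ per trimming. ♦

### Estimating the Error

Let $\operatorname{err}$ be the least value of $\|x^*-x^0\|_\infty$ over the optimal flows $x^*$ of the current problem. The following estimate is the only randomized step. It uses the technique of Chan [1999].

**Lemma 12.** *In $O(m^{1+3\varepsilon}\log^2(2K))$ expected time we can compute $\Gamma$ with $\operatorname{err}\le\Gamma\le M\operatorname{err}$, where $M=m^{O(1)}$ is known in advance.*

**Proof.** For $\Delta\ge0$, form a network $G(\Delta)$ with two copies of each arc. The length of the forward copy is the right derivative of $C_e$ at $x_e^0+\Delta$. The length of the backward copy is minus the left derivative at $x_e^0-\Delta$. These lengths are $+\infty$ once the corresponding bound is reached. They are nondecreasing and right-continuous in $\Delta$.

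Let $\Delta_1=\|\operatorname{div}x^0-b\|_\infty$, and let $\Delta_2$ be the least $\Delta$ for which $G(\Delta)$ has no negative cycle. Then $\Delta_1\le m\operatorname{err}$, and optimal potentials show that $\Delta_2\le\operatorname{err}$. Conversely, feasible potentials for $G(\Delta_2)$ give a subgradient of each $C_e$ at a point within $\Delta_2$ of $x_e^0$. By Lemma 1, $\operatorname{err}\le3m\max\{\Delta_1,\Delta_2\}$. It therefore suffices to bound $\Delta_2$ from above within a factor $m^{O(1)}$.

A *test* decides whether a network has a negative cycle. It applies Theorem 1 to the circulation problem with capacity one on arcs of finite length and capacity zero on the others. If $G(0)$ has no negative cycle, then $\Delta_2=0$. Assume otherwise.

The distances from $x^0$ to the breakpoints form $2m$ sorted arrays. Testing the weighted median of their medians eliminates a quarter of the remaining distances. After $O(\log(mK))$ tests we have consecutive values $\Delta'<\Delta_2\le\Delta''$, possibly $0$ or $\infty$. On $[\Delta',\Delta'')$ each finite length has the form $\ell_e+q_e(\Delta-\Delta')$ with $q_e\ge0$. Thus $\Delta_2=\min\{\Delta'',\Delta'+\lambda\}$, where

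$$\lambda=\max\{-\ell(W)/q(W):\ W\text{ a cycle with }\ell(W)<0\}.$$

One test on the arcs with $q_e=0$ decides whether $\lambda=\infty$. Assume that $\lambda$ is finite.

Sort the distinct positive values of $q_e$. For a run $I$ of consecutive values, keep the arcs with $q_e\le\max I$, and replace each $q_e$ by $\max\{q_e,\min I\}$. Let $\lambda(I)$ be the resulting maximum ratio, or zero if there is no negative cycle. One test compares $\lambda(I)$ with a given nonnegative number. For the whole list, $\lambda(I)\le\lambda\le n\lambda(I)$. If $I$ is divided into runs $I_1,I_2,\dots$, then

$$\max_j\lambda(I_j)\le\lambda(I)\le n\max_j\lambda(I_j). \tag{9}$$

The first inequality holds because passing to $I_j$ only removes arcs and raises denominators. For the second, take a best cycle for $I$ and the run that contains its largest modified value of $q_e$. In that run its denominator grows by a factor of at most $n$.

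We compute an upper bound on $\lambda(I)$ recursively. If $I=\{q\}$, let $-V$ be the least cost of a unit-capacity circulation with costs $\ell$ on the arcs kept. Then $\lambda(I)\le V/q\le2m\lambda(I)$, and we return $V/q$. Otherwise divide $I$ into at most $\lceil m^\varepsilon\rceil$ nearly equal runs, and visit them in random order, starting with the bound zero. If a test shows that $\lambda(I_j)$ exceeds the current bound, replace that bound by the result of a recursive call on $I_j$. Finally return $n$ times the bound.

The recursion has constant depth. By (9), the result is therefore always an upper bound within a factor $m^{O(1)}$. A recursive call is made only if $\lambda(I_j)$ exceeds the values of all runs visited before it. The $j$th run visited does so with probability at most $1/j$, so each call makes $O(\log m)$ recursive calls in expectation. The expected number of tests is $m^\varepsilon(\log m)^{O(1)}$. ♦

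### Finding an Arc to Trim

**Lemma 13.** *If $\Gamma>0$, we can find an arc that can be trimmed, and the direction in which to trim it, in $O(m^{1+2\varepsilon}\log(2K))$ time.*

**Proof.** Temporarily impose the bounds $|x_e-x_e^0|\le\Gamma$. Since $\operatorname{err}\le\Gamma$, every optimum of this restricted problem is an optimum of the current problem. Put $\delta=\Gamma/(40m^3M)$. Using the restricted costs, define the convex functions

$$\tilde C_e(y)=\min\{C_e(x):\ |x-x^0_e-\delta y|\le n\delta\}.$$

Round $(b-\operatorname{div}x^0)/\delta$ to an integer vector $\tilde b$ with sum zero, changing each entry by at most one. Consider the integer problem with costs $\tilde C_e$ and supplies $\tilde b$. Its supplies and bounds have magnitude $m^{O(1)}$, and an evaluation takes $O(\log(2K))$ time.

This problem is feasible. To see this, start from $(x^*-x^0)/\delta$, where $x^*$ is an optimum of the restricted problem. Correct its divergence along a spanning tree, and round it to an integer flow with the same divergence. No entry changes by more than $n/2+1\le n$, so all the costs $\tilde C_e$ are finite. After shifting the lower bounds to zero, Theorem 1 finds an optimum $y$ within the stated time.

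By Property 1, there is a $\pi$ such that $\delta\nabla\pi_e$ is a subgradient of $\tilde C_e$ at a real point $y'_e$ within one of $y_e$. Let $\xi_e$ attain the minimum that defines $\tilde C_e(y'_e)$. For every $x$,

$$C_e(x)\ge\tilde C_e\big(y_e'+(x-\xi_e)/\delta\big)\ge C_e(\xi_e)+\nabla\pi_e(x-\xi_e).$$

So Lemma 1 applies to $x^0+\delta y$ with $\Delta=(n+1)\delta$. It gives an optimum $x^*$ with $\|x^*-x^0-\delta y\|_\infty\le9m^2\delta$.

By Lemma 10, some unresolved arc has $|x_e^*-x_e^0|\ge\operatorname{err}/(2m)\ge20m^2\delta$, and hence $|y_e|>9m^2$. For any unresolved arc with $|y_e|>9m^2$, the value $x_e^*$ lies strictly on the side of the base given by the sign of $y_e$. We select such an arc. ♦

Figure 3 assembles these steps.

```
algorithm trim-and-solve;
begin
    compute the trial flow x⁰ and the estimate Γ;
    while Γ > 0 do
    begin
        select an arc by Lemma 13 and trim it;
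        recompute x⁰ and Γ;
    end;
    compute feasible potentials π for G(0);
    return a feasible flow x of the original problem
        with ∇π_e ∈ ∂C_e(x_e) for every arc e;
end;
```

**Figure 3. The strongly polynomial algorithm.**

Each iteration at least halves the number of breakpoints of one arc. If all arcs are resolved, then $\operatorname{err}=0$ by Lemma 10. There are therefore $O(m\log(2K))$ iterations.

When $\Gamma=0$, the trial flow is optimal for the current problem, and the Bellman–Ford algorithm on $G(0)$ gives optimal potentials. These are optimal for the original problem as well. The conditions $\nabla\pi_e\in\partial C_e(x_e)$ confine each original arc flow to an interval. A maximum flow computation finds a feasible flow within these intervals in $O(nm\log n)$ time (Sleator and Tarjan [1983]), and this flow is optimal by Property 1.

It remains to check that the numbers have polynomial encoding length when the input is rational. Each trial flow and stored inverse comes from a linear system built directly from input numbers, so lengths do not accumulate between iterations. The recursion in Lemma 12 has constant depth.

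Within a bounded problem, Tools 1–4 receive only moderate numbers. The numbers $d_e$ and $\nu$, and all costs and potentials in the tracker, are linear combinations of cost values with coefficients of polynomial length, because the tracker has a constant number of levels. The multiplier $t$ is always a sum of polynomially many terms $\eta/\nu$ and $1/(2d_e)$. The counters are sums of polynomially many products $\delta v_e$, and $\nabla p$ is formed similarly. All these numbers have polynomial length.

Combining Lemmas 11, 12 and 13, with $\varepsilon/3$ in place of $\varepsilon$, gives our main result.

**Theorem 2.** *Fix $\varepsilon>0$. Consider a feasible minimum cost flow problem with real supplies, finite real capacities and convex piecewise quadratic arc costs, each given as a sorted array of at most $K$ pieces. The algorithm trim-and-solve always returns an exact optimal flow, and performs*

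$$O\big((m^{2+\varepsilon}+mn^{1.53})\log^3(2K)\big)$$

*operations in expectation. On rational input, all intermediate numbers have polynomial encoding length.*
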